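# Approximation ratios above one half for the metric maximum clustering problem with given cluster sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ points in a metric space, we look for disjoint clusters of prescribed sizes that maximize the total distance within the clusters. The published guarantees for arbitrary sizes are below $\frac12$ and approach it only when all clusters are large. We give deterministic polynomial-time algorithms whose guarantees exceed $\frac12$ for every choice of sizes. If $K$ is the largest size, one of them has ratio $\frac12+\frac{1}{2(\sqrt K+8)^2}$. Another has ratio $\frac12+\min\{\alpha,\max\{C/K,n^{-\varepsilon}\}\}$ for any fixed $C,\varepsilon>0$, where $\alpha>0$ is a small absolute constant. Known hardness results imply that $C$ cannot be replaced by a function of $K$ tending to infinity (under the Strongish Planted Clique Hypothesis), and that $n^{-\varepsilon}$ cannot be replaced by $2^{-(\log n)^{1-\delta}}$ for any fixed $\delta\in(0,1)$ (under the Almost-Exponential Time Hypothesis).

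*Keywords:* Approximation algorithms; Maximum weight clustering; Dispersion; Dense subgraphs

## 1. Introduction

An instance of the METRIC MAXIMUM CLUSTERING PROBLEM WITH GIVEN CLUSTER SIZES is a complete graph $G=(V,E)$ on $n$ vertices, nonnegative edge weights $w$ obeying the triangle inequality, and positive integers $c_1\ge\dots\ge c_p$ whose sum is at most $n$. A solution is a family of disjoint sets $C_1,\dots,C_p\subseteq V$ with $|C_i|=c_i$. Its weight, which we maximize, is the total weight of the edges lying within these sets. We write $K=c_1$ and $k=c_p$.

Hassin and Rubinstein obtained the ratio $\frac1{2\sqrt2}$ in [6], a ratio tending to $\frac38$ as $k$ grows in [7], and an expected ratio of $\frac12-\frac3k$ in [8]. Chen, Tanahashi and Sekiyama [3] derandomized the last algorithm and raised its guarantee to $\frac12-\frac2k+\frac1{k(k-1)}$. We know of no better published bounds for arbitrary sizes. When all sizes equal $K$, a maximum matching yields $\frac12+\frac1{2(K-1)}$ for even $K$ and $\frac12+\frac1{2K}$ for odd $K$ [5,9]. Even for one cluster, no constant ratio above $\frac12$ is attainable in polynomial time if planted clique is hard [2].

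We present three deterministic algorithms for arbitrary sizes.

- A greedy algorithm has ratio $\frac12$ and runs in $O(n^2\log n)$ time (Theorem 1).
- A polynomial-time algorithm based on matchings has ratio $\frac12+\frac1{2(\sqrt K+8)^2}$ (Theorem 2). Its excess over $\frac12$ is asymptotically that of the equal-size bound.
- For any fixed $C,\varepsilon>0$, a polynomial-time algorithm has ratio $\frac12+\min\{\alpha,\max\{C/K,n^{-\varepsilon}\}\}$, where $\alpha=2^{-45}$ (Theorem 3). For sufficiently large $K$ this also improves the bounds of [5,9] for equal sizes and for a single cluster. The result concerns the order of the excess over $\frac12$, and its constants are not optimized.

Section 5 shows that, under the hypotheses stated there, the last bound has the best possible dependence on $K$ and nearly the best possible dependence on $n$. The main tool is Lemma 6. It says that if a variant of the layer algorithm of [8] is close to half the optimum, then the distances in each optimal cluster are concentrated around a computable number.

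Clusters of size one can be filled last, so we assume $c_p\ge2$. Put $h_i=\lfloor c_i/2\rfloor$ and $x^+=\max\{x,0\}$. Fix an optimal solution $O_1,\dots,O_p$, of weight $opt$. For vertex sets $S,T$, let $w(S)$ be the weight of the edges inside $S$, and let $w(S,T)=\sum_{u\in S,v\in T}w(u,v)$, where $w(v,v)=0$. We identify an edge with the set of its ends. For a matching $M$, let $V(M)$ be its vertex set and $w(M)$ its weight. Summing the triangle inequality over $M$ gives

$$w(x,V(M))\ge w(M)\qquad\text{for every }x\in V. \tag{1}$$

For $m=0,\dots,\lfloor n/2\rfloor$, let $W(m)$ be the maximum weight of a matching with $m$ edges. Extend $W$ linearly between consecutive integers. The next lemma is known; its first part is Lemma 2 of [8].

**Lemma 1.** *Matchings $M_m$ with $m$ edges and weight $W(m)$, such that $V(M_m)\subset V(M_{m+1})$, can be found in polynomial time. The function $W$ is nondecreasing and concave.*

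**Proof.** Given $M_m$, compute a maximum weight matching $M'$ with $m+1$ edges. Some component $P$ of $M_m\triangle M'$ is an augmenting path for $M_m$. The matchings $M_m\triangle P$ and $M'\triangle P$ have $m+1$ and $m$ edges, and total weight $W(m)+W(m+1)$. Thus both are maximum, and we take $M_{m+1}=M_m\triangle P$.

The same exchange between $M_{m-1}$ and $M_{m+1}$ produces two matchings with $m$ edges, so $W(m-1)+W(m+1)\le2W(m)$. Monotonicity holds since $G$ is complete and $w\ge0$. $\square$

The *greedy matching* $F$ is built by repeatedly choosing a heaviest edge with two uncovered ends, until at most one vertex is uncovered. Let $y_v$ be the weight of the edge of $F$ covering $v$, or $0$ if there is none.

**Lemma 2.** *For distinct $u,v\in V$, $w(u,v)\le\max\{y_u,y_v\}$.*

**Proof.** The edge $\{u,v\}$ was still available when the first edge of $F$ that meets it was chosen. $\square$

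## 2. The greedy algorithm

Greedy matchings were used for a single cluster in [9]. Zhang and Gionis [13] used greedy pairs to obtain the ratio $\frac16$ for a more general problem, in which each cluster has its own set of admissible vertices. Our rule gives the next edge of $F$ to a cluster with the most room left. We describe it in terms that will be used again in Section 4.

Cluster $i$ has $h_i$ *slots*. Slot $(i,j)$, $1\le j\le h_i$, has *coefficient* $a_{ij}=c_i-2j+1$. A *placement* puts distinct edges $f_{ij}\in F$ in some or all of the slots. The *length* $\ell_{ij}$ of a slot is $w(f_{ij})$, or $0$ if the slot is empty. The *value* of the placement is $\sum_{i,j}a_{ij}\ell_{ij}$. To *complete* a placement, put the ends of each $f_{ij}$ in $C_i$ and fill the clusters arbitrarily with unused vertices.

**Lemma 3.** *Every completion satisfies*
$$w(C_i)\ge\sum_j a_{ij}\ell_{ij}+\sum_{j<j'}\bigl(w(f_{ij},f_{ij'})-2\ell_{ij}\bigr).$$
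*The second sum is over pairs of occupied slots, and its terms are nonnegative.*

**Proof.** List $C_i$ so that the ends of each $f_{ij}$ are in positions $2j-1$ and $2j$. The edge $f_{ij}$ and the edges joining it to the $c_i-2j$ later vertices $x$ have total weight
$$a_{ij}\ell_{ij}+\sum_x\bigl(w(x,f_{ij})-\ell_{ij}\bigr).$$
Each term of the sum is nonnegative by (1). These edge sets are disjoint for different $j$. Add their weights, retaining only the terms whose $x$ belongs to an occupied slot. $\square$

List $O_i$ as $o_{i,1},\dots,o_{i,c_i}$ in nonincreasing order of $y$, and write $y_{i,s}$ for the value of $y$ at $o_{i,s}$. For every function $\phi$,

$$\sum_{\{u,v\}\subseteq O_i}\phi(\max\{y_u,y_v\})=\sum_{s=1}^{c_i}(c_i-s)\,\phi(y_{i,s}). \tag{2}$$

**Lemma 4.** *There is a random placement in which each $\ell_{ij}$ is distributed as a fair choice between $y_{i,2j-1}$ and $y_{i,2j}$.*

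**Proof.** Give slot $(i,j)$ half of the edge of $F$ covering $o_{i,2j-1}$ and half of the edge covering $o_{i,2j}$. Omit a half if its vertex is uncovered. Each slot receives at most one unit, and each edge supplies at most one unit. This fractional bipartite matching is a convex combination of integral ones. $\square$

Algorithm *Greedy* sorts the slots by nonincreasing coefficient, fills them with the edges of $F$ in nonincreasing order of weight, and completes the placement. Define the nonnegative quantities
$$Y_i=\sum_{\{u,v\}\subseteq O_i}\bigl(\max\{y_u,y_v\}-w(u,v)\bigr),\qquad Z_i=\sum_{j=1}^{h_i}y_{i,2j}.$$

**Theorem 1.** *Algorithm Greedy runs in $O(n^2\log n)$ time and returns a solution of weight at least $\frac12\bigl(opt+\sum_i(Y_i+Z_i)\bigr)$. In particular, it is a $\frac12$-approximation.*

**Proof.** Sorting the edges dominates the running time. The sorted placement has maximum value among all placements. By Lemma 4 and (2), twice its value is at least
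$$\sum_{i,j}a_{ij}(y_{i,2j-1}+y_{i,2j})=\sum_i\Bigl(\sum_s(c_i-s)y_{i,s}+Z_i\Bigr)=\sum_i\bigl(w(O_i)+Y_i+Z_i\bigr).$$
Now apply Lemma 3. $\square$

## 3. The layer algorithm

Algorithm *Layers* (Fig. 1) takes from [8] the idea of distributing the vertices of nested maximum matchings in layers. Here a layer gives each participating cluster one vertex rather than two, so odd sizes need no separate treatment. Let
$$n_t=\sum_i(c_i-t)^+\quad(0\le t\le K),\qquad r_t=n_{t-1}-n_t=|\{i:c_i\ge t\}|\quad(1\le t\le K).$$

> *Layers*
>
> **input** The graph $G$, the metric $w$, and the sizes $c_1\ge\dots\ge c_p\ge2$.
>
> **returns** Clusters $C_1,\dots,C_p$ of these sizes.
>
> **begin**
> 1. Compute the matchings of Lemma 1. Let $S_0$ be any set of $n_0$ vertices containing $V(M_{\lfloor n_0/2\rfloor})$.
> 2. **for** $t=1,\dots,K$, with $m:=\lfloor n_t/2\rfloor$:
>    - **if** $n_t$ is even, $S_t:=V(M_m)$.
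>    - **else** let $S_t$ consist of $V(M_m)$ and one of the two vertices of $V(M_{m+1})\setminus V(M_m)$, chosen to maximize $w(S_{t-1}\setminus S_t,S_t)$.
>    - $L_t:=S_{t-1}\setminus S_t$.
> 3. Start with empty clusters. **for** $t=K,\dots,1$: add one vertex of $L_t$ to each of $C_1,\dots,C_{r_t}$, using an assignment that maximizes the added weight.
>
> **end** *Layers*

Fig. 1. Algorithm *Layers*.

Each $S_t$ has $n_t$ vertices and contains $V(M_{\lfloor n_t/2\rfloor})$. If $n_t=2m+1$, then $n_{t-1}\ge2m+2$ and hence $V(M_{m+1})\subseteq S_{t-1}$. So in both cases $S_t\subset S_{t-1}$ and $|L_t|=r_t$.

**Lemma 5.** *Algorithm Layers returns a solution of weight at least $\sum_{t=1}^{K-1}W(n_t/2)$.*

**Proof.** Just before $L_t$ is distributed, the union of $C_1,\dots,C_{r_t}$ is $S_t$. A uniformly random assignment would add expected weight $w(L_t,S_t)/r_t$. It therefore suffices to show that $w(L_t,S_t)\ge r_tW(n_t/2)$. For even $n_t$ this follows from (1).

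Let $n_t=2m+1$, $A=V(M_m)$, and $A'=V(M_{m+1})=A\cup\{u,v\}$. The two candidate values of $w(L_t,S_t)$ add up to
$$\sum_{x\in S_{t-1}\setminus A'}\bigl(w(x,A)+w(x,A')\bigr)+w(u,A')+w(v,A').$$
By (1), this is at least
$$(r_t-1)\bigl(W(m)+W(m+1)\bigr)+2W(m+1)\ge2r_tW(n_t/2).$$
The algorithm chooses the larger candidate. $\square$

For $1\le t\le K-1$ we have $1\le n_t\le n-1$, so we may define
$$\lambda_t=W(\lceil n_t/2\rceil)-W(\lceil n_t/2\rceil-1).$$
By Lemma 1, $0\le\lambda_1\le\dots\le\lambda_{K-1}$. The *target* of cluster $i$ is $\theta_i=\lambda_{\lceil c_i/2\rceil}$. The targets can be computed in polynomial time, and $\theta_1\ge\dots\ge\theta_p$. Let
$$D_i=\sum_{\{u,v\}\subseteq O_i}|w(u,v)-\theta_i|.$$
Then

$$\Bigl|w(O_i)-\binom{c_i}2\theta_i\Bigr|\le D_i. \tag{3}$$

**Lemma 6.** $\displaystyle 2\sum_{t=1}^{K-1}W(n_t/2)\ge opt+\frac14\sum_iD_i$.

**Proof.** By concavity, every matching $M$ satisfies $w(M)\le W(n_t/2)+\lambda_t(|M|-n_t/2)$. Equivalently,
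$$2W(n_t/2)\ge n_t\lambda_t+2\sum_{e\in M}(w(e)-\lambda_t).$$
Choose a uniformly random matching with $h_i$ edges in each $O_i$, and let $M$ consist of the chosen edges heavier than $\lambda_t$. If $X_i$ denotes the weight of a uniformly random edge of $O_i$, taking expectations gives
$$2W(n_t/2)\ge\sum_i\Bigl((c_i-t)^+\lambda_t+2h_i\,\mathbf E(X_i-\lambda_t)^+\Bigr).$$
Sum over $t$, discard the nonnegative terms with $t\ge c_i$, and subtract $w(O_i)=\sum_{t=1}^{c_i-1}(c_i-t)\mathbf EX_i$ for each $i$. We obtain
$$2\sum_tW(n_t/2)-opt\ge\sum_i\sum_{t=1}^{c_i-1}\mathbf E\Bigl[(c_i-t)(\lambda_t-X_i)^++(2h_i-c_i+t)(X_i-\lambda_t)^+\Bigr].$$
All the coefficients are nonnegative.

Keep the first term only for $t\ge c_i-h_i$, where $\lambda_t\ge\theta_i$. Keep the second only for $t\le c_i-h_i$, where $\lambda_t\le\theta_i$. In each range the coefficients add up to $h_i(h_i+1)/2$. Thus cluster $i$ contributes at least
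$$\frac{h_i(h_i+1)}2\,\mathbf E|X_i-\theta_i|\ge\frac14\binom{c_i}2\mathbf E|X_i-\theta_i|=\frac{D_i}4,$$
since $\binom{c_i}2\le h_i(2h_i+1)$. $\square$

Let $I=\{i:c_i\ge3\}$ and $J=\{i:c_i=2\}$. Algorithm *Basic* returns the best of three solutions:

1. the solution of *Greedy*;
2. the solution of *Layers*;
3. the solution obtained by running *Greedy* for the clusters in $I$ only, and then forming the clusters in $J$ from a maximum weight matching with $|J|$ edges on the unused vertices.

Write the weight returned by *Basic* as $\frac12(opt+\Delta)$. Theorem 1 and Lemmas 5 and 6 give

$$\sum_i(Y_i+Z_i)\le\Delta,\qquad\sum_iD_i\le4\Delta. \tag{4}$$

**Lemma 7.** *For every $i$ and every integer $r\ge1$,*

$$\theta_i\Bigl\lfloor\frac{c_i-r}2\Bigr\rfloor\le Z_i+\frac{D_i}r. \tag{5}$$

*Moreover,*
$$\sum_{i\in I}c_i\theta_i\le20\Delta,\qquad\sum_{i\in J}w(O_i)\le49\Delta,\qquad\sum_{i=1}^pc_i\theta_i\le126\Delta.$$

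**Proof.** By (2) and Lemma 2, $\sum_s(c_i-s)(\theta_i-y_{i,s})^+\le D_i$. For $1\le j\le(c_i-r)/2$ we have
$$\theta_i\le y_{i,2j}+\frac{c_i-2j}{r}(\theta_i-y_{i,2j})^+.$$
Summing over these $j$ proves (5), which is trivial if there are none.

For $i\in I$ we have $\lfloor(c_i-1)/2\rfloor\ge c_i/4$. Hence (5) with $r=1$, together with (4), gives $\sum_Ic_i\theta_i\le4\sum_I(Z_i+D_i)\le20\Delta$.

Consider the third solution of *Basic*, and put $opt_J=\sum_Jw(O_i)$. The clusters in $I$ meet at most $\sum_Ic_i$ of the pairs $O_j$, $j\in J$. Such a pair has weight at most $\lambda_1+D_j$, and $\lambda_1\le\theta_i$ for all $i$. The pairs that are met therefore weigh at most $20\Delta+4\Delta$ in total. The other pairs extend to a matching with $|J|$ edges on the unused vertices. Applying Theorem 1 to the clusters in $I$, we get
$$\tfrac12(opt+\Delta)\ge\tfrac12(opt-opt_J)+opt_J-24\Delta,$$
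so $opt_J\le49\Delta$.

Finally, (3) gives $\sum_Jc_i\theta_i\le2(49\Delta+4\Delta)=106\Delta$, and the last claim follows. $\square$

**Theorem 2.** *Algorithm Basic runs in polynomial time and returns a $\bigl(\frac12+\frac1{2(\sqrt K+8)^2}\bigr)$-approximation.*

**Proof.** The algorithm solves $O(n)$ weighted matching problems. By (5),
$$\frac{c_i-1}2\,\theta_i\le Z_i+\frac{D_i}r+\frac{r\theta_i}2.$$
With (3), this yields
$$w(O_i)\le K\Bigl(Z_i+\frac{D_i}r\Bigr)+\frac r2c_i\theta_i+D_i.$$
Sum over $i\in I$, add the weight of the optimal clusters in $J$, and use (4) and Lemma 7:
$$opt\le\Bigl(K+\frac{4K}r+10r+53\Bigr)\Delta.$$
For $r=\lceil\sqrt K/2\rceil$ the factor is at most $K+13\sqrt K+63\le(\sqrt K+8)^2$. Since the returned weight is $\frac12(opt+\Delta)$, the theorem follows. $\square$

## 4. The exchange algorithm

We now use the second sum in Lemma 3. When $\Delta$ is small, we rearrange edges of $F$ of nearly equal weight so that many terms of this sum become large. Fix an integer $q\ge2$ and put
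$$\sigma=\max\Bigl\{\frac{16^{-q-2}}{\lceil n^{1/q}\rceil},\ 2^{-10}\min\Bigl\{1,\frac qK\Bigr\}\Bigr\},\qquad\rho=2^{-14}\sigma\le2^{-24}.$$

We need a procedure that finds dense subgraphs. Approximation within $n^{\varepsilon}$ is known when the optimal subgraph is a clique [4] or has constant density (see [11] and the references there). The next lemma is a version of that result, combined with exhaustive search over small sets. We include a proof, based on the familiar use of common neighborhoods, to have the exact deterministic form we need.

**Lemma 8.** *Given a graph $H$ with at most $n$ vertices and an integer $2\le b\le K$, one can compute in $n^{O(q)}$ time a set $B$ of at most $2b$ vertices with the following property. If some set $S$ of $s\ge b$ vertices spans at least $s^2/8$ edges, then $B$ spans at least $\sigma b^2$ edges.*

**Proof.** If $H$ has fewer than $b$ vertices, return the empty set. Otherwise run the two searches below, one for each term in the definition of $\sigma$, and return the candidate spanning the most edges. Let $e(P,X)$ count the adjacent ordered pairs in $P\times X$.

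*First search.* Enumerate the nonempty sets $X$ that are common neighborhoods of at most $q$ vertices, including $X=V(H)$. For each, let $P$ be the $b$ vertices with the most neighbors in $X$. Let $Q$ be the $\min\{b,|X|\}$ vertices of $X$ with the most neighbors in $P$. The candidate is $P\cup Q$.

Repeatedly deleting vertices of degree less than $s/8$ from $H[S]$ removes fewer than $s^2/8$ edges. It leaves a nonempty set $S'$ that induces minimum degree at least $s/8$.

Put $X_0=V(H)$. Suppose that $X_j$ is defined and $A=X_j\cap S'$ is nonempty. Since $e(S',A)\ge s|A|/8$, at least $s/16$ vertices of $S'$ have at least $|A|/16$ neighbors in $A$. Among them choose one with the fewest neighbors in $X_j$, and let $X_{j+1}$ be the set of those neighbors. Then
$$|X_j\cap S'|\ge16^{-j}\,\frac s8,\qquad e(S,X_j)\ge\frac s{16}|X_{j+1}|.$$

As $|X_0|\le n$ and $|X_q|\ge1$, some $j<q$ has $|X_{j+1}|\ge n^{-1/q}|X_j|$. For $X=X_j$ we have $|X|\ge16^{-q}b$ and
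$$e(P,X)\ge\frac bs\,e(S,X)\ge\frac b{16}n^{-1/q}|X|.$$
Hence $e(P,Q)\ge\frac b{16}n^{-1/q}\min\{b,|X|\}\ge16^{-q-1}n^{-1/q}b^2$. The set $P\cup Q$ spans at least half this many edges.

*Second search.* If $b\le32q$, try all sets of $b$ vertices. A random $b$-subset of $S$ spans at least $b(b-1)/8\ge b^2/16$ edges in expectation, which suffices.

Otherwise choose $\lfloor b/(16q)\rfloor\ge b/(32q)$ disjoint sets of $q$ vertices in succession, each a densest one among the vertices not yet chosen. The candidate is their union. At most $s/16$ vertices are ever chosen, so the unchosen part of $S$ always has at least $q$ vertices and spans at least $s^2/16$ edges. By averaging, each chosen set spans at least $q(q-1)/16\ge q^2/32$ edges. The union spans at least $2^{-10}bq\ge2^{-10}b^2q/K$ edges. $\square$

Call $f\in F$ *$i$-eligible* if $|w(f)-\theta_i|\le\rho\theta_i$. Algorithm *Exchange* is shown in Fig. 2. Its first step is an assignment problem, in which an empty slot $(i,j)$ costs $a_{ij}\theta_i$.

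> *Exchange*
>
> **input** The graph $G$, the metric $w$, the sizes $c_1\ge\dots\ge c_p\ge2$, and $q$.
>
> **returns** Clusters $C_1,\dots,C_p$ of these sizes.
>
> **begin**
> 1. Compute $F$, the targets, and a placement minimizing $\sum_{i,j}a_{ij}|\ell_{ij}-\theta_i|$. All edges of $F$ are unmarked.
> 2. **for** $i=1,\dots,p$ such that $c_i\ge100$ and $\theta_i>0$:
>    - $b:=\lfloor c_i/20\rfloor$.
>    - Form the graph $H$ whose vertices are the unmarked $i$-eligible edges, with distinct $e,f$ adjacent if $w(e,f)\ge2.4\,\theta_i$.
>    - Compute $B$ from $H$ and $b$ by Lemma 8.
>    - **if** $B$ spans at least $\sigma b^2$ edges of $H$, and the slots of cluster $i$ hold at least $2b$ unmarked $i$-eligible edges, **then** [cluster $i$ *succeeds*]:
>      - Swap each member of $B$ not placed in cluster $i$ with a distinct unmarked $i$-eligible edge of cluster $i$ that is not in $B$.
>      - Mark the members of $B$ and the edges swapped out of cluster $i$.
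> 3. Complete the placement.
>
> **end** *Exchange*

Fig. 2. Algorithm *Exchange*.

There are enough edges to swap out because $|B|\le2b$. If a member of $B$ was in no slot, the edge swapped with it becomes unplaced. Every edge that moves is marked, and marked edges never move again. Consequently each slot changes at most once, and its length is multiplied by at least $\frac{1-\rho}{1+\rho}\ge1-2\rho$.

Let $R_i=\sum_ja_{ij}|\ell_{ij}-\theta_i|$, evaluated at the initial placement.

**Lemma 9.** *We have $\sum_iR_i\le37\Delta$. The final placement has value at least $(\frac12-\rho)opt-39\Delta$.*

**Proof.** Fix $i$, and write $c=c_i$ and $z_s=|y_{i,s}-\theta_i|$. In the random placement of Lemma 4, the expected cost of cluster $i$ is $\frac12\sum_ja_{ij}(z_{2j-1}+z_{2j})$. For $s<c$, the coefficient of $z_s$ here is at most $c-s$.

The term $z_c$ appears only when $c$ is even. In that case $0\le y_{i,c}\le y_{i,c-1}$ implies $z_c\le z_{c-1}+\theta_i$, so the last slot costs at most $z_{c-1}+\theta_i/2$. By (2), the expected cost of cluster $i$ is thus at most
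$$\sum_s(c-s)z_s+\frac{\theta_i}2\le D_i+Y_i+\frac{c_i\theta_i}4.$$
By (4) and Lemma 7, the minimum total cost is at most $5\Delta+\frac{126}4\Delta\le37\Delta$.

Since $\sum_ja_{ij}=h_i(c_i-h_i)\ge\frac12\binom{c_i}2$, it follows from (3) and (4) that the initial value is at least
$$\frac12\sum_i\binom{c_i}2\theta_i-\sum_iR_i\ge\frac12\,opt-39\Delta.$$
The swaps multiply the value by at least $1-2\rho$. $\square$

Put $T_i=c_i^2\theta_i$. Cluster $i$ is *regular* if
$$c_i\ge100,\qquad\theta_i>0,\qquad D_i+Y_i+R_i\le10^{-4}\rho T_i.$$
An edge of $F$ is *relevant* to $i$ if it meets $O_i$ or is initially placed in cluster $i$. Cluster $i$ is *blocked* if more than $c_i/10$ of its relevant edges are marked by clusters of smaller index.

**Lemma 10.** *A regular cluster that is not blocked succeeds.*

**Proof.** Write $c=c_i$ and $\theta=\theta_i$, and consider the start of iteration $i$.

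The slots with $j\le c/4$ have coefficients above $c/2$. At most $2R_i/(c\rho\theta)\le2\cdot10^{-4}c$ of them initially lack an eligible edge. Unmarked edges have not moved, so the number of unmarked eligible edges in cluster $i$ is at least
$$\frac c4-1-2\cdot10^{-4}c-\frac c{10}\ge\frac c{10}\ge2b.$$
It remains to verify the hypothesis of Lemma 8.

Call a pair $\{u,v\}\subseteq O_i$ *bad* if
$$|w(u,v)-\theta|+\bigl(\max\{y_u,y_v\}-w(u,v)\bigr)>\rho\theta.$$
There are at most $(D_i+Y_i)/(\rho\theta)\le10^{-4}c^2$ bad pairs. Every other pair satisfies $w(u,v)\ge(1-\rho)\theta$ and $|\max\{y_u,y_v\}-\theta|\le\rho\theta$.

Suppose that $x$ vertices $v\in O_i$ have $|y_v-\theta|>\rho\theta$. All pairs among them are bad, so $x\le1+\sqrt2\,c/100\le c/40$. Therefore at least $39c/80$ eligible edges meet $O_i$. Let $S$ be the set of those that are unmarked, and let $s=|S|$. Then
$$s\ge\frac{39c}{80}-\frac c{10}\ge\frac c3\ge b.$$
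For each member of $S$, choose an end in $O_i$ as its representative.

Take three members $e=\{u,u'\}$, $f=\{v,v'\}$ and $g=\{z,z'\}$ of $S$ whose representatives $u,v,z$ contain no bad pair. By the triangle inequality,
$$\begin{aligned}w(e,f)+w(g,f)&=w(u,v)+w(z,v)+\bigl[w(u,v')+w(z,v')\bigr]+w(u',f)+w(z',f)\\&\ge w(u,v)+w(z,v)+w(u,z)+2w(f)\\&\ge5(1-\rho)\theta\ge4.8\,\theta.\end{aligned}$$
So this triple contains an edge of $H$.

At most $9\cdot10^{-4}s^2$ pairs of representatives are bad, and each pair lies in $s-2$ triples. As $s\ge34$, the number of edges of $H$ spanned by $S$ is at least
$$\frac{\binom s3-9\cdot10^{-4}s^2(s-2)}{s-2}=\frac{s(s-1)}6-9\cdot10^{-4}s^2\ge\frac{s^2}8.\qquad\square$$

**Lemma 11.** *Algorithm Exchange returns a solution of weight at least $(\frac12+\rho)opt-2^{19}\Delta$.*

**Proof.** Let $T_{\rm reg}$, $T_{\rm blk}$ and $T_{\rm suc}$ be the sums of $T_i$ over the regular, blocked and successful clusters, respectively.

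Give an edge marked by cluster $j$ the price $c_j\theta_j$. A successful cluster $j$ marks at most $4\lfloor c_j/20\rfloor\le c_j/5$ edges, so the total price is at most $T_{\rm suc}/5$. Since $c_j\theta_j$ is nonincreasing in $j$, the marked edges relevant to a blocked cluster $i$ have total price at least $T_i/10$. Each edge is relevant to at most three clusters. Hence $T_{\rm blk}\le6T_{\rm suc}$, and Lemma 10 gives
$$T_{\rm reg}\le7T_{\rm suc}.$$

By (3) and (4), $\sum_iT_i\ge2opt-8\Delta$. By Lemma 7, the clusters with $c_i<100$ contribute at most $12600\Delta$ to this sum. By (4) and Lemma 9, $\sum_i(D_i+Y_i+R_i)\le42\Delta$, so the clusters violating the last condition of regularity contribute at most $420000\Delta/\rho$. Those with $\theta_i=0$ contribute nothing. Since $12608\rho\le1$,

$$\rho T_{\rm reg}\ge2\rho\,opt-420001\Delta. \tag{6}$$

A successful cluster $i$ keeps its set $B$ to the end. Each adjacent pair in $B$ contributes at least $2.4\theta_i-2(1+\rho)\theta_i\ge\theta_i/3$ to the second sum of Lemma 3. There are at least $\sigma b^2$ such pairs, and $b\ge c_i/25$ because $c_i\ge100$. Thus this sum is at least $\sigma T_i/1875\ge7\rho T_i$.

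By Lemma 3, the returned weight exceeds the value of the final placement by at least $7\rho T_{\rm suc}\ge\rho T_{\rm reg}$. Lemma 9 and (6) now give the claim, since $420040<2^{19}$. $\square$

**Theorem 3.** *Let $\alpha=2^{-45}$. For all constants $C,\varepsilon>0$ there is a deterministic polynomial-time algorithm that, for arbitrary cluster sizes, has approximation ratio at least*
$$\frac12+\min\Bigl\{\alpha,\ \max\Bigl\{\frac CK,\ n^{-\varepsilon}\Bigr\}\Bigr\}.$$

**Proof.** Return the better of the solutions of *Basic* and *Exchange*. This takes $n^{O(q)}$ time. If $\Delta\le2^{-20}\rho\,opt$, then *Exchange* attains the ratio $\frac12+\frac\rho2$ by Lemma 11. Otherwise *Basic* attains $\frac12+2^{-21}\rho$. In both cases the ratio is at least $\frac12+2^{-35}\sigma$.

Choose an integer $q\ge\max\{2,\,2/\varepsilon,\,C/\alpha\}$. The second term in $\sigma$ gives $2^{-35}\sigma\ge\min\{\alpha,C/K\}$. The first gives $2^{-35}\sigma\ge n^{-\varepsilon}$ once $n$ exceeds a constant depending only on $C$ and $\varepsilon$. Smaller instances are solved by enumeration. $\square$

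## 5. Limits on further improvement

We use two known results. The *density* of a graph on $K$ vertices is its number of edges divided by $\binom K2$.

The *Strongish Planted Clique Hypothesis* says that, for some $\beta\in(0,\frac12)$, no $n^{o(\log n)}$-time algorithm distinguishes the random graph $G(n,\frac12)$ from the same graph with a planted clique of size $\lceil n^\beta\rceil$, with error at most $\frac13$ in each case. Under this hypothesis, no polynomial-time algorithm approximates the densest $K$-vertex subgraph within a factor $o(K)$, even when the graph is promised to contain a $K$-clique [12, Theorem 2].

The *Almost-Exponential Time Hypothesis* says that, for every $\gamma>0$, 3SAT on $N$ variables cannot be decided in $O(2^{N^{1-\gamma}})$ time. Under this hypothesis, for every $\delta\in(0,1)$, no deterministic polynomial-time algorithm distinguishes $n$-vertex graphs that contain a $K$-clique from those in which every $K$-vertex subgraph has density at most $2^{-(\log n)^{1-\delta}}$ [10, Theorem 1].

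These results transfer to our problem by the standard reduction to dispersion, as in [1,2].

**Corollary 1.** *The following hold even for $p=1$.*

*(a) Under the Strongish Planted Clique Hypothesis, if $g(K)\to\infty$, then no polynomial-time algorithm has ratio $\frac12+g(K)/K$ for all sufficiently large $K$.*

*(b) Under the Almost-Exponential Time Hypothesis, if $\delta\in(0,1)$, then no deterministic polynomial-time algorithm has ratio $\frac12+2^{-(\log n)^{1-\delta}}$ for all sufficiently large $n$.*

**Proof.** Given a graph, assign weight $2$ to its edges and weight $1$ to all other pairs. These weights form a metric. A cluster of size $K$ and density $d$ has weight $(1+d)\binom K2$. If the graph contains a $K$-clique, a $(\frac12+\eta)$-approximation therefore has density at least $2\eta$.

In (a) this approximates the densest subgraph within $K/(2g(K))=o(K)$, with bounded $K$ handled by enumeration. In (b) it distinguishes the two classes of graphs above. $\square$
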